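\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,framed,cite}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{defn}[thrm]{Definition}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathbb{F}}

\title{Exact Average-Consensus with $O(n+d)$ Storage after
$O(\sqrt{n}\log^{3/2}n)$ Connected Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact averaging of $n$ real $d$-dimensional vectors when signals are directed and arbitrarily delayed, and each node can store and transmit only $O(n+d)$ scalars. Each node knows $n$ and its own identifier. At this cost, the theorem of Topley and Krishnamurthy gives convergence in the limit over infinitely many intervals in which every node reaches every other. We give a deterministic algorithm, with the same order of cost, that terminates with the exact average after $O(\sqrt n\log^{3/2}n)$ such intervals. It stores six vectors per node and, apart from a final division by $n$, forms only integer combinations of them. The bound is optimal up to logarithmic factors among algorithms of this kind. Specifically, a deterministic algorithm that sends a constant number of vectors per signal, and combines whole vectors by addition, subtraction and multiplication by finitely many fixed constants, needs $\Omega(\sqrt{n/\log n})$ intervals even with unlimited storage. We also show that, for inputs with $\beta$-bit entries, any deterministic algorithm that always finishes in one interval needs signals of $\Omega(nd\beta)$ bits.
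\end{abstract}

\begin{center}\Large Glossary\end{center}
\begin{framed}
\begin{itemize}
\item BM, DA, OH, DDA: the flooding (``Bench-Mark''), Distributed-Averaging, One-Hop and Discretized Distributed-Averaging algorithms of \cite{TK11}.
\item MG: the Merge-or-Grow algorithm of Sec.~III.
\item Window: a time interval in which every node has a communication path to every other node (Definition~\ref{def:window}).
\item S$\V$SC, $K\V$SC, I$\V$SC: communication sequences with one, $K$, and infinitely many disjoint windows (Definition~\ref{def:window}).
\item Fixed-gain algorithm of width $m$: the class in Definition~\ref{def:gain}.
\end{itemize}
\end{framed}

\section{Introduction}

In the average-consensus problem, each of $n$ nodes holds a vector in $\mathbb R^d$, and all nodes must learn the mean. Topley and Krishnamurthy \cite{TK11,TK12} posed the problem in a model where a sender never knows whether, when or by whom it is heard. The natural unit of communication in that model is the \emph{window}, an interval in which every node has a time-respecting path to every other node. Three solutions are available:
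\begin{itemize}
\item flooding, which needs one window, but $O(nd)$ scalars per node and per signal;
\item the DA algorithm, which needs only $O(n+d)$ scalars, and for which the main theorem of \cite{TK11} (Theorem 4.5) states convergence in the limit over infinitely many windows;
\item an elementary chain of partial sums, recalled below, which needs $n$ windows.
\end{itemize}

We keep the model and the $O(n+d)$ budget of the DA theorem, for storage as well as for signals, and ask how many windows are needed. The results are as follows.

(i) The main result, Theorem~\ref{thm:upper}, is that a new deterministic algorithm, \emph{Merge-or-Grow} (MG), gives every node the exact average of arbitrary real vectors after $O(\sqrt n\log^{3/2}n)$ windows. No bound is assumed on the delays, on the lengths of the windows, or on the number of signals in a window. Each node knows when it has finished.

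(ii) Theorem~\ref{thm:lower} shows that $\Omega(\sqrt{n/\log n})$ windows are necessary for every deterministic \emph{fixed-gain} algorithm with a constant number of vectors per signal. These algorithms combine whole vectors using addition, subtraction and a fixed finite set of multipliers. Their storage and control information are unrestricted. The class contains MG, OH, DDA and pairwise averaging. It does not contain DA.

(iii) Theorem~\ref{thm:one} shows that any deterministic algorithm, linear or not, that always finishes in one window needs signals of $\Omega(nd\beta)$ bits when the inputs have $\beta$-bit entries. This proves Conjecture 7.4 of \cite{TK11} for deterministic algorithms, with cost measured in bits.

Result (i) weakens the hypothesis of the DA theorem and strengthens its conclusion, by changing the algorithm. We make no new claim about the DA iteration itself, and our proofs use no result of \cite{TK11}.

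\subsection{Relation to Past Work}

Push-sum \cite{KDG03} and its variants for delays and lost packets \cite{HC12,OPS18} use little memory, but they converge only asymptotically and require senders to know their out-degrees. Out-degree information is also used for exact computation in anonymous directed networks \cite{DV26}. The randomized method of \cite{MS08} needs no such information but is approximate. Topley \cite{T16} gives finite-time conditions under which flooding succeeds.

Token forwarding \cite{KLO10} and network-coded dissemination \cite{HK11} deliver the individual inputs to all nodes. With a constant number of vectors per signal, this takes $\Omega(n)$ windows in the worst case, because a node may receive only one signal per window.

The same order is attained with $O(d)$ storage by the following \emph{chain algorithm}, which we regard as folklore. Each node keeps the pair $(k,\,s_1(0)+\dots+s_k(0))$ with the largest $k$ that it has seen, and node $k+1$ extends this pair by its own input. The largest $k$ grows in every window until it equals $n$, so $n$ windows suffice. We know of no published guarantee of $o(n)$ windows with $O(n+d)$ storage when $d\ge n$, which is the regime that motivates \cite{TK11}.

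The closest idea to MG is the gathering step of Haeupler and Karger \cite[Lemma 7.2]{HK11}. In an always-connected network, random forwarding keeps giving each of $k$ tokens new holders, so that after $O(n)$ rounds some node holds about $\sqrt k$ of them. MG also makes sets of holders grow until they must collide. However, an MG node cannot store the tokens it hears. It keeps only their sum, and the main difficulty is that the sums at different nodes overlap. Square-root bounds also occur for static directed networks \cite{KO11}. There they arise from an unknown diameter and short messages, whereas our lower bound allows unlimited control information.

Three standard tools are used. The stage mechanism is a synchronizer in the sense of Awerbuch \cite{A85}, implemented with a counter and a set of nodes heard from, as in the ARIS algorithm of \cite{TK11}. The sampling argument in Lemma~\ref{lem:unique} is the known one for unique coverage \cite{CW91,DFHS08}. Lemma~\ref{lem:decoy} adapts the classical greedy construction of a logarithmic dominating set in a tournament \cite{E63}.

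\subsection{Outline}

Sec.~II fixes the model and the class of fixed-gain algorithms. Sec.~III describes MG, and Sec.~IV states the three theorems. Sec.~V accounts for the resource costs, and Sec.~VI lists open problems. The proofs are in the Appendix (Sec.~VII).

\section{The Average-Consensus Problem and Algorithm Assumptions}

\subsection{Problem Formulation}

The nodes are $\V=\{1,\dots,n\}$, with $n\ge2$. Node $i$ has an initial vector $s_i(0)\in\mathbb R^d$ and maintains a knowledge set $\mathcal K_i(t)$, which includes an estimate $\hat s_i(t)\in\mathbb R^d$.

\begin{defn}
Average-consensus holds at time $t$ if
\[
\hat s_i(t)=\bar s(0):=\frac1n\sum_{j=1}^n s_j(0)\qquad\text{for all }i\in\V .
\]
\end{defn}

\subsection{Node Communication and Update Assumptions}

We use the model of \cite{TK11}, in the following form.
\begin{itemize}
\item (A1): Initially node $i$ knows $i$, $n$ and $s_i(0)$.
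\item (A2): A signal from $j$ to $i$ is a part of $\mathcal K_j$, selected by a fixed rule at the time of transmission. It arrives unaltered after an arbitrary non-negative delay. Signals may overtake one another. A lost signal is treated as never sent.
\item (A3): Nodes have no control over the times or the endpoints of signals. A sender does not know when it transmits or who receives.
\item (A4): A knowledge set changes only upon a reception. The new set is a function of the old set and the signal, and is available immediately after the reception time $t$. This instant is written $t(+)$.
\item (A5): A node receives at most one signal at a time, and only finitely many signals are received up to any time under consideration.
\end{itemize}
As in \cite{TK11}, arithmetic on real scalars is exact, and cost is the number of scalars in a knowledge set or a signal.

\subsection{Fixed-Gain Algorithms}

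Let $\Gamma\subset\mathbb R$ be a finite set, and let $\Lambda=\mathbb Z[\Gamma]$ be the ring that it generates. A $\Lambda$-combination of vectors is anything obtainable from them by addition, subtraction and multiplication by elements of $\Gamma$.

\begin{defn}\label{def:gain}
A deterministic algorithm is \emph{fixed-gain}, with gains $\Gamma$ and \emph{width} $m$, if it has the following form.
\begin{itemize}
\item A knowledge set consists of a control part and finitely many data vectors in $\mathbb R^d$. Initially the control part of node $i$ is independent of the inputs, and its only data vector is $s_i(0)$.
\item A signal consists of a control part and at most $m$ $\Lambda$-combinations of the sender's data vectors. The sender's control part determines both the signal's control part and the coefficients.
\item Upon a reception, the new data vectors are $\Lambda$-combinations of the old and the received ones. The old and the received control parts determine the coefficients and the new control part.
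\item The vector $n\hat s_i$ is a $\Lambda$-combination of the data vectors of node $i$, with coefficients determined by its control part.
\end{itemize}
\end{defn}

Neither the size of the control parts nor the number of stored vectors is limited. After scaling their estimates by $n$, OH and DDA are fixed-gain with $\Gamma=\emptyset$ and $m=1$. Pairwise averaging has $\Gamma=\{1/2\}$ and $m=1$. DA is outside the class because its pseudo-inverse divides by numbers that depend on the history.

\section{The Distributed Average-Consensus Algorithm}

MG has two layers. The first turns an arbitrary communication sequence into a sequence of stages. The second is a program that all nodes run on these stages.

\subsection{The Stage Mechanism}

A \emph{table} has $5n$ integer cells and one vector cell, any of which may be empty. Two tables are \emph{joined} by taking the minimum in each integer cell, with an empty cell counted as $+\infty$, and keeping the vector if either table has one.

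On entering a stage, a node fixes a table called its \emph{post}. In each stage at most one node posts a vector, so joins are unambiguous. The join of all $n$ posts is the \emph{outcome} of the stage.

Node $i$ keeps a stage number $\sigma_i$, a set $Q_i\subseteq\V$, a current table $\Theta_i$, and the previous outcome $\Theta_i^-$. It also has a label $\lambda(i)$ and a vector $x_i$, which belong to the program.

\begin{framed}
\begin{center}Algorithm MG, Part 1: Stages\end{center}
\noindent\emph{Signal Specification:} node $j$ sends $(\sigma_j,Q_j,\Theta_j,\Theta_j^-,\lambda(j),x_j)$.

\smallskip\noindent\emph{Knowledge Set Update:} on receiving this signal, node $i$ does the following in order.
\begin{itemize}
\item (U1) If $\sigma_j>\sigma_i$, it closes its stage with the table $\Theta_j^-$.
\item (U2) If now $\sigma_j=\sigma_i$, and this is not the terminal stage, it \emph{accepts} the signal. It replaces $Q_i$ by $Q_i\cup Q_j$, joins $\Theta_j$ into $\Theta_i$, and passes $(\lambda(j),x_j)$ to the program.
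\item (U3) If $Q_i=\V$, it closes its stage with the table $\Theta_i$.
\end{itemize}
To \emph{close} a stage with a table $\Theta$, the node sets $\Theta_i^-=\Theta$ and gives $\Theta$ to the program as the outcome. It then enters the next stage: it increases $\sigma_i$ by one, sets $Q_i=\{i\}$, and sets $\Theta_i$ to its new post.

\smallskip\noindent\emph{Initialization:} $\sigma_i=1$, $Q_i=\{i\}$, $\Theta_i$ is the first post, and $\Theta_i^-$ is empty.
\end{framed}

Lemma~\ref{lem:stage} shows that every node closes a stage with the true outcome. Hence anything computed from past outcomes is the same at all nodes. We call such data \emph{common}.

\subsection{The Merge-or-Grow Program}

The program maintains $k$ \emph{tokens}, with values $\xi_1,\dots,\xi_k\in\mathbb R^d$, and a common vector $y$, such that
\begin{equation}\label{eq:inv}
\sum_{i=1}^n s_i(0)=y+\sum_{a=1}^k\xi_a .
\end{equation}
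A common map $\lambda:\V\to\{0,1,\dots,k\}$ records where the values are. If $\lambda(v)=a\ne0$, then $v$ is a \emph{holder} of $a$ and $x_v=\xi_a$. If $\lambda(v)=0$, then $v$ is \emph{free}. Every token has at least one holder.

To \emph{collect} a token $a$ takes one stage. The least holder of $a$ posts $\xi_a$, and every node adds $\xi_a$ to $y$. The token is then deleted, and its holders become free.

Collecting all tokens at the start would take $n$ stages. The program therefore first reduces their number, in a series of \emph{rounds}. Put
\begin{equation}\label{eq:par}
\ell=\lfloor\log_2 n\rfloor+1,\qquad q=\max\big\{8,\lceil\sqrt{n/\ell}\,\rceil\big\}.
\end{equation}
Within a round, $k$ denotes the number of tokens at its start, and $g=\lceil k/q\rceil$. A token is \emph{scarce} if it has fewer than $4n/k$ holders at the start of the round. After each round the tokens are renumbered in the order of their least holders.

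Given sets of tokens $A_v$ and a set $F\subseteq\V$, write $u(F)$ for the number of tokens that lie in $A_v$ for exactly one $v\in F$.

\begin{framed}
\begin{center}Algorithm MG, Part 2: Program\end{center}
\noindent\emph{Initialization:} $k=n$, $y=0$, and $\lambda(v)=v$, $x_v=s_v(0)$ for all $v$.

\smallskip\noindent\emph{Rounds:} while $k\ge q$, run the three stages (R1)--(R3) and then the decision (R4).
\begin{itemize}
\item (R1) Posts are empty. A holder $v$ starts with $A_v=\{\lambda(v)\}$ and $z_v=x_v$. A free node starts with $A_v=\emptyset$ and $z_v=0$. Whenever $v$ accepts a signal in this stage with $\lambda(j)\notin A_v\cup\{0\}$, it adds $\lambda(j)$ to $A_v$ and $x_j$ to $z_v$.
\item (R2) Node $v$ posts $|A_v|$ in cell $n+v$, and posts $v$ in cell $a$ for every $a\in A_v\setminus\{\lambda(v)\}$. Let $w(a)$ be the outcome in cell $a\le k$, if there is one, and let $N_v=\{a:w(a)=v\}$. Call $v$ a \emph{witness} if $N_v\ne\emptyset$.
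\item (R3) Each witness $v$ posts $v$ in cell $b$ for every $b\in A_v\setminus N_v$. Let $H$ be the set of non-empty cells of the outcome, and let $w'(b)$ be the entry of cell $b\in H$.
\item (R4) If some $v$ has $|A_v|>1+g/\ell$, take the least such $v$ and \emph{merge} with $F_0=\{v\}$. Otherwise, if $|H|\ge g$, let $H_0$ be the $g$ least elements of $H$ and \emph{merge} with $F_0=\{w'(b):b\in H_0\}$. Otherwise \emph{grow}.
\end{itemize}

\noindent\emph{Merge:} in one more stage, the nodes $v\in F_0$ post their sets $A_v$ in consecutive blocks of cells. Among the sets $F\subseteq F_0$ with $u(F)\ge2|F|$, take the lexicographically first that maximizes $u(F)$. Let $\mu(a)=|\{v\in F:a\in A_v\}|$.
\begin{itemize}
\item (M1) Each $v\in F$ leaves its old token, if any, and becomes the only holder of a new token with value $z_v$.
\item (M2) Each old token with $\mu(a)=1$ is deleted. Its holders outside $F$ become free.
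\item (M3) Each old token with $\mu(a)\ne1$ takes the value $(1-\mu(a))\xi_a$ at its holders outside $F$. If it has no such holder, then its least old holder adds this value to its new token, and $a$ is deleted.
\end{itemize}

\noindent\emph{Grow:} collect the tokens of $H$ one at a time. When $\xi_b$ is collected, every $v$ with $b\in A_v$ also subtracts it from $z_v$. Then, for each witness $v$, let $B_v=N_v\setminus H$.
\begin{itemize}
\item (G1) If $|B_v|\ge2$, the tokens of $B_v$ are deleted and their holders become free. Node $v$ becomes the only holder of a new token with value $z_v$.
\item (G2) If $B_v=\{a\}$ and $a$ is scarce, then $v$ becomes a further holder of $a$, with $x_v=z_v$.
\end{itemize}

\noindent\emph{Termination:} when $k<q$, collect the remaining tokens one at a time and enter the terminal stage, which is never closed.

\smallskip\noindent\emph{Consensus Estimate:} $\hat s_i=y/n$.
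\end{framed}

\emph{Summary:} In (R1), all tokens but at most one are heard by a node that does not hold them. If the resulting sums are long or overlap heavily, some of them can replace a larger number of tokens. Otherwise the overlap is cheap to collect and subtract, and then at least half of the tokens either merge or gain a holder. Since there are only $n$ nodes, the gain of holders cannot continue for long without merges.

\section{Main Results: Analysis of the Average-Consensus Algorithms}

A \emph{communication sequence} $C_{[t_0,t_1]}$ is the set of signals that are sent and received in $[t_0,t_1]$. A \emph{communication path} from $j$ to $i$ is a chain of signals $j\to j_1\to\dots\to i$, each sent after the preceding one is received.

\begin{defn}\label{def:window}
An interval $[t_0,t_1]$ is a \emph{window} if $C_{[t_0,t_1]}$ contains a communication path from every node to every other node. A sequence is \emph{$K$-fold $\V$-strongly connected} ($K\V$SC) if its time span contains $K$ pairwise disjoint windows.
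\end{defn}

The case $K=1$ is the S$\V$SC condition of \cite{TK11}. The I$\V$SC condition, which is the hypothesis of the DA theorem, requires infinitely many disjoint windows. Nodes are never told where a window begins or ends.

\subsection{Necessary and Sufficient Conditions for Average-Consensus}

\subsubsection{The MG algorithm}
The main result is the following.

\begin{thrm}\label{thm:upper}(MG Sufficient Conditions)
Assume (A1)--(A5). With $\ell$ and $q$ as in \eqref{eq:par}, let
\[
K=289\,\ell^2q=O\big(\sqrt n\,\log^{3/2}n\big).
\]
For all initial vectors in $\mathbb R^d$ and every $K\V$SC sequence $C_{[0,t_1]}$, every node running MG is in the terminal stage at time $t_1(+)$. A node in the terminal stage has $\hat s_i=\bar s(0)$.

At all times, a knowledge set contains at most six vectors of $\mathbb R^d$ and a signal contains at most three. Each also contains $O(n)$ integers of $O(\log n)$ bits. MG is fixed-gain with $\Gamma=\emptyset$ and width $3$.
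\end{thrm}
\begin{IEEEproof} See Appendix VII-A. \end{IEEEproof}

In particular, MG terminates on a finite initial part of every I$\V$SC sequence.

\subsubsection{Fixed-gain algorithms}
Within the class to which MG belongs, the exponent $1/2$ cannot be lowered, even if the storage constraint is removed.

\begin{thrm}\label{thm:lower}(Fixed-Gain Necessary Conditions)
For every finite $\Gamma\subset\mathbb R$ and every $m\ge1$ there is a constant $c=c(\Gamma,m)>0$ with the following property. Let $1\le K\le c\sqrt{n/\ln n}$, and consider any deterministic fixed-gain algorithm on $n$ nodes with gains $\Gamma$ and width $m$. Then there are initial vectors and a $K\V$SC sequence $C_{[0,t_1]}$, with all delays zero, such that average-consensus does not hold at $t_1(+)$. For $\Gamma=\emptyset$ one can take $c=2^{-O(m^2)}$.
\end{thrm}
\begin{IEEEproof} See Appendix VII-B. \end{IEEEproof}

Theorem~\ref{thm:lower} does not cover randomized or nonlinear algorithms, algorithms with unrestricted division, or algorithms that process the coordinates of a vector separately.

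\subsubsection{A single window}
The last result applies to all deterministic algorithms.

\begin{thrm}\label{thm:one}(S$\V$SC Necessary Cost)
Let $n\ge6$, and let the initial vectors range over $\{0,\dots,2^\beta-1\}^d$. Suppose that a deterministic algorithm, whose signals take at most $2^L$ distinct values, achieves average-consensus at $t_1(+)$ for every S$\V$SC sequence $C_{[0,t_1]}$. Then $L\ge(n-3)d\beta/4$.
\end{thrm}
\begin{IEEEproof} See Appendix VII-C. \end{IEEEproof}

A signal is part of a knowledge set, so the same bound holds for storage.

\emph{Summary:} For fixed $\Gamma$ and fixed $m\ge3$, the optimal number of windows for deterministic fixed-gain algorithms lies between $\Omega(\sqrt{n/\log n})$ and $O(\sqrt n\log^{3/2}n)$. The upper bound is attained within the $O(n+d)$ budget of DA.

\section{Implementation and Resource Costs}

The vectors stored by an MG node are $x_i$, $z_i$, $y$, $\hat s_i$ and the vector cells of $\Theta_i$ and $\Theta_i^-$. A signal carries $x_j$ and the two vector cells. The remaining data are the integer cells, $Q_i$, $A_i$, $\lambda$, $w$, $w'$, the sizes $|A_v|$ and a few counters. These amount to $O(n)$ integers of $O(\log n)$ bits. In particular, no information is hidden in the digits of a real scalar.

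\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Algorithm & Storage & Signal & Windows for the exact average\\ \hline
BM \cite{TK11} & $O(nd)$ & $O(nd)$ & $1$\\ \hline
DA \cite{TK11} & $O(n+d)$ & $O(n+d)$ & no finite guarantee\\ \hline
Chain (Sec.~I-A) & $O(d)$ & $O(d)$ & $n$\\ \hline
MG & $O(n+d)$ & $O(n+d)$ & $O(\sqrt n\log^{3/2}n)$\\ \hline
\end{tabular}
\end{center}

We have not optimized the constant in Theorem~\ref{thm:upper}, and the stated bound is below $n$ only for very large $n$. Running the chain algorithm alongside MG gives the smaller of the two bounds at the same order of cost.

The search for $F$ in a merge can be done exhaustively in $O(n)$ words of memory. The analysis needs only some $F$ that satisfies \eqref{eq:u} below. Such a set can be found in polynomial time by applying the method of conditional expectations to the two random choices in its construction.

The multipliers in (M3) can make intermediate values large. However, MG computes the sum correctly in every abelian group. For $\beta$-bit non-negative integer inputs it can therefore be run modulo $2^{\beta+\ell}$, with no rounding and no growth in word length.

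\section{Conclusion}

With $O(n+d)$ storage and signals, the infinitely many windows of the DA theorem can be replaced by $O(\sqrt n\log^{3/2}n)$ windows, and convergence in the limit by exact termination. Among deterministic fixed-gain algorithms of constant width, this is optimal up to a factor $O(\log^2n)$.

It remains to close this logarithmic gap. We also leave open the optimal number of windows with $O(n+d)$ storage outside the fixed-gain class, in particular for linear algorithms with unrestricted real coefficients.

\section{Appendix}

\subsection{Algorithm Convergence Proof}

\emph{Proof} (Theorem~\ref{thm:upper}): Lemmas \ref{lem:stage}--\ref{lem:count}.

\emph{Overview of Proof.} Lemma~\ref{lem:stage} shows that each window completes at least one stage. Lemmas~\ref{lem:wit} and~\ref{lem:unique} provide the two facts on which a round relies. Lemmas~\ref{lem:merge} and~\ref{lem:grow} show that each kind of round preserves \eqref{eq:inv}, and they measure its progress. Lemma~\ref{lem:count} adds up the stages.

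\begin{lem}\label{lem:stage}(Stage Properties)
Let $\sigma$ be a non-terminal stage.
\begin{itemize}
\item[(a)] When $\sigma$ is first closed, say by node $r$, every node has entered $\sigma$. Moreover, every other node is linked to $r$ by a chain of signals accepted in stage $\sigma$.
\item[(b)] Every node that closes $\sigma$ does so with the join of all $n$ posts.
\item[(c)] If all nodes have stage at least $\sigma$ at the start of a window, then all have stage at least $\sigma+1$ immediately after it.
\end{itemize}
\end{lem}
\begin{IEEEproof}
By induction on the receptions, each node of $Q_i$ has entered stage $\sigma_i$, and is either $i$ itself or linked to $i$ by signals accepted in that stage. By the same induction, $\Theta_i$ is the join of the posts of the nodes in $Q_i$. Here we use that joining is associative, commutative and idempotent.

The first closing of $\sigma$ cannot be by (U1), since the sender would have closed $\sigma$ earlier. It is therefore by (U3), with $Q_r=\V$. This proves (a).

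By (a), no node enters stage $\sigma+2$ while another is still in stage $\sigma$. So $\sigma_j=\sigma_i+1$ whenever (U1) applies, and $\Theta_j^-$ is then the table with which $j$ closed stage $\sigma_i$. A closing by (U3) uses the join of all posts. Now (b) follows by induction on the closings.

For (c), suppose that $i$ is still in stage $\sigma$ after the window. Take any $j\ne i$ and a communication path from $j$ to $i$ in the window. A signal of stage above $\sigma$ leaves its receiver in a stage above $\sigma$. If the path contained such a signal, this would propagate along the path to $i$. Hence all signals on the path have stage $\sigma$. Their receivers are in stage $\sigma$ as well, because stage numbers never decrease. All these signals are thus accepted, and $j$ enters $Q_i$. This holds for every $j$, so $i$ closes $\sigma$ by (U3), a contradiction.
\end{IEEEproof}

Signals appended after $t_1$ do not affect the state at $t_1(+)$. We may therefore assume that infinitely many windows follow, so that every node closes every non-terminal stage. By Lemma~\ref{lem:stage}(b), all nodes then pass through the same sequence of common states.

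We show by induction that the following statement holds at the start and at the end of every round.
\begin{itemize}
\item (I): Equation \eqref{eq:inv} holds. Each token has between $1$ and $5n/k$ holders, where $k$ is the current number of tokens, and all of them store its value.
\end{itemize}
Statement (I) is true initially. Fix a round, and assume (I) at its start. Let $A_v$ be the set with which $v$ closes (R1). At that moment
\begin{equation}\label{eq:z}
z_v=\sum_{a\in A_v}\xi_a .
\end{equation}
Since $k\ge q\ge8$,
\begin{equation}\label{eq:g}
k/q\le g\le 2k/q\le k/4 .
\end{equation}
Let $\Delta$ be the decrease in the number of tokens during the round. Let $G$ be the number of holders added by (G2), with $G=0$ in a merge round.

\begin{lem}\label{lem:wit}(Existence of Witnesses)
The node $w(a)$ is defined for all tokens $a$ except at most one. The sets $N_v\subseteq A_v$ are pairwise disjoint.
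\end{lem}
\begin{IEEEproof}
Let $r$ be a first node to close (R1), and let $a\ne\lambda(r)$ be a token. By Lemma~\ref{lem:stage}(a), a chain of accepted signals leads from a holder of $a$ to the non-holder $r$. Some signal on it goes from a holder of $a$ to a non-holder $v$. Then $a\in A_v\setminus\{\lambda(v)\}$, so $w(a)$ is defined. The second claim is immediate from (R2).
\end{IEEEproof}

\begin{lem}\label{lem:unique}(Unique Coverage from Surplus)
Suppose that $F_1\subseteq\V$ satisfies $|\bigcup_{v\in F_1}A_v|-|F_1|\ge h>0$. Then some $F\subseteq F_1$ has $u(F)\ge2|F|$ and $u(F)\ge h/(6\ell)$.
\end{lem}
\begin{IEEEproof}
Call a token \emph{private} to a set of the family if it lies in that set and in no other. As long as some set has at most one private token, remove that set. This does not decrease the size of the union minus the number of sets. We arrive at $F_2\subseteq F_1$, whose union has at least $h$ tokens and each of whose sets has at least two private tokens. Consequently $u(F)\ge2|F|$ for every $F\subseteq F_2$.

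Choose $j$ uniformly from $\{0,\dots,\ell-1\}$. Then put each $v\in F_2$ into $F$ independently with probability $p=2^{-j-1}$. Consider a token that lies in $\nu$ sets of $F_2$, where $1\le\nu\le n$. With probability $1/\ell$ we have $j=\lfloor\log_2\nu\rfloor$, and then $1/2\le\nu p<1$. In that case the token is covered exactly once with probability
\[
\nu p(1-p)^{\nu-1}\ge\tfrac12(1-p)^{1/p-1}\ge\frac1{2e}>\frac16 .
\]
The expectation of $u(F)$ is thus at least $h/(6\ell)$.
\end{IEEEproof}

\begin{lem}\label{lem:merge}(Progress of a Merge Round)
A merge round is well defined, has four stages, and preserves (I). It satisfies $\Delta\ge k/(48\ell q)$, and it lowers the total number of holders by at most $10n\Delta/k$.
\end{lem}
\begin{IEEEproof}
We first check that the posts fit in a table. In the first case of (R4) they take at most $n$ cells. In the second case, by \eqref{eq:g} and $q^2\ell\ge n$, they take at most
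\[
g(1+g/\ell)\le n+\frac{4n^2}{q^2\ell}\le5n
\]
cells. The sizes $|A_v|$ are common, so each node can locate its block.

Next we show that the chosen set $F$ satisfies
\begin{equation}\label{eq:u}
u(F)\ge2|F|,\qquad u(F)\ge\frac{g}{24\ell}.
\end{equation}
It suffices to exhibit one subset of $F_0$ with both properties. In the first case of (R4), take $F_0$ itself, since $|A_v|>1+g/\ell$ implies $|A_v|\ge2$.

In the second case, let $F_1$ be a uniformly random subset of $F_0$. Call $b\in H_0$ \emph{extra} if $w'(b)\in F_1$ and $b\notin N_v$ for all $v\in F_1$. At most one $v$ has $b\in N_v$, and by (R3) that $v$ differs from $w'(b)$. So $b$ is extra with probability at least $1/4$. Fix $F_1$ with at least $g/4$ extra tokens.

The union $\bigcup_{v\in F_1}A_v$ contains the $|F_1|$ disjoint sets $N_v$, $v\in F_1$, which are non-empty because $F_0$ consists of witnesses. It also contains the extra tokens, which lie in none of these sets. Lemma~\ref{lem:unique} with $h=g/4$ now gives \eqref{eq:u}.

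By \eqref{eq:z},
\[
\sum_a\xi_a=\sum_{v\in F}z_v+\sum_a(1-\mu(a))\,\xi_a .
\]
The right side is the sum of the token values after (M1)--(M3), so \eqref{eq:inv} is preserved. At least $u(F)$ tokens are deleted and $|F|$ are created. Hence
\[
\Delta\ge u(F)-|F|\ge \frac{u(F)}2\ge\frac{k}{48\ell q}.
\]
Every new token has one holder. Every surviving token keeps at least one holder and gains none. As the number of tokens falls, (I) is preserved.

Only (M2) turns holders into free nodes. It frees at most $(5n/k)\,u(F)\le10n\Delta/k$ of them.
\end{IEEEproof}

\begin{lem}\label{lem:grow}(Progress of a Growth Round)
A growth round is well defined, has at most $4k/q$ stages, and preserves (I). It satisfies $\Delta\ge0$ and $G+2\Delta\ge k/2$. The net increase in the total number of holders is at least $G-10n\Delta/k$.
\end{lem}
\begin{IEEEproof}
Since $|H|\le g-1\le k/q$, the round has $3+|H|\le4k/q$ stages.

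Let $v$ be a witness. By (R3), $A_v\setminus N_v\subseteq H$, and so $A_v\setminus H=B_v$. After the subtractions, \eqref{eq:z} becomes
\[
z_v=\sum_{a\in B_v}\xi_a .
\]
If $v$ was a holder, then $\lambda(v)\in A_v\setminus N_v\subseteq H$, so its token has been collected. Every witness is therefore free when (G1) and (G2) are applied. The sets $B_v$ are disjoint, so (G1) preserves \eqref{eq:inv}, and (G2) gives the new holder the correct value of a token that is not deleted.

Let $\delta$ be the number of tokens that are collected or deleted by (G1). At most $\delta/2$ tokens are created, so $\Delta\ge\delta/2\ge0$. A new token has one holder. An old token gains at most one holder, and only if it is scarce, in which case it ends with fewer than $4n/k+1\le5n/k$ holders. Thus (I) is preserved.

The deletions free at most $5n\delta/k\le10n\Delta/k$ nodes, while (G2) turns $G$ free nodes into holders. This gives the claim on the number of holders.

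Finally, at most $k/4$ tokens are not scarce, because each node holds at most one token. By Lemma~\ref{lem:wit} and \eqref{eq:g}, at least
\[
k-k/4-1-(g-1)\ge k/2
\]
tokens $a$ are scarce, lie outside $H$, and have $w(a)$ defined. Each of them belongs to $B_{w(a)}$, so it is either deleted by (G1) or given a holder by (G2). Hence $k/2\le\delta+G\le2\Delta+G$.
\end{IEEEproof}

\begin{lem}\label{lem:count}(Total Number of Stages)
MG has at most $289\,\ell^2q$ non-terminal stages.
\end{lem}
\begin{IEEEproof}
The sums below run over any finite initial sequence of rounds. The number of tokens starts at $n$ and never increases. In each round $\Delta/k\le\sum_{j=k-\Delta+1}^{k}1/j$. Therefore
\begin{equation}\label{eq:harm}
\sum\Delta\le n,\qquad \sum\frac\Delta k\le\sum_{j=1}^n\frac1j\le\ell .
\end{equation}
By Lemma~\ref{lem:merge} and \eqref{eq:harm}, there are at most $48\ell^2q$ merge rounds. They contain at most $192\ell^2q$ stages.

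The number of holders starts at $n$ and never exceeds $n$. Lemmas~\ref{lem:merge} and~\ref{lem:grow} thus give $\sum G\le10n\sum\Delta/k\le10n\ell$. By Lemma~\ref{lem:grow}, the growth rounds contain at most
\[
\frac4q\sum_{\text{growth}}k\ \le\ \frac4q\sum(2G+4\Delta)\ \le\ \frac{96\,n\ell}{q}\ \le\ 96\,\ell^2q
\]
stages, where the last step uses $n\le q^2\ell$.

The rounds therefore end after at most $288\ell^2q$ stages. Fewer than $q$ collections follow.
\end{IEEEproof}

\emph{Theorem~\ref{thm:upper}} (MG Network Convergence to Average-Consensus)
\begin{IEEEproof}
All nodes start in stage $1$. By Lemma~\ref{lem:stage}(c) and Lemma~\ref{lem:count}, all are in the terminal stage after $289\ell^2q$ disjoint windows. Collecting a token preserves \eqref{eq:inv}, and no token remains in the terminal stage. There $y=\sum_is_i(0)$, so $\hat s_i=\bar s(0)$.

The costs were counted in Sec.~V. No decision of MG depends on the value of a vector, and every vector other than $\hat s_i$ is formed as an integer combination. Hence MG is fixed-gain with $\Gamma=\emptyset$ and width $3$.
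\end{IEEEproof}

\subsection{Proof of the Fixed-Gain Lower Bound}

\emph{Proof} (Theorem~\ref{thm:lower}): Lemmas \ref{lem:drop}--\ref{lem:window}.

\emph{Overview of Proof.} We reduce all coefficients to a finite field. Lemma~\ref{lem:drop} shows that a constant number of relays can be made to cancel one input out of any sufficiently large set of inputs. Lemma~\ref{lem:decoy} shows that, by giving up $O(\log n)$ inputs, we can cancel all the others. Each window then uses up $O(\log n)$ inputs, and a constant number of fresh relays for each remaining input (Lemma~\ref{lem:window}). So $K$ windows can be built from $O(K\log n)$ inputs and $O(K^2\log n)$ nodes.

Let $\mathfrak m$ be a maximal ideal of $\Lambda$, and put $\F=\Lambda/\mathfrak m$. A field that is finitely generated as a ring is finite \cite[Ch.~7, Ex.~6]{AM69}, so $\F$ is finite. For $\Gamma=\emptyset$ take $\F=\mathbb Z/2\mathbb Z$.

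Put $M=|\F|^m$. Choose $R\ge2$ such that every sequence of $R$ vectors in $\F^m$ has a non-empty subsequence with sum zero. The value $R=M$ always works, since two of the $M+1$ prefix sums coincide. For $\F=\mathbb Z/2\mathbb Z$ we take $R=m+1$, which works by linear dependence. Define
\[
\theta=2^RRM,\qquad \rho=2\theta(2M)^R,\qquad c=\big(3(R+2)\rho^2\big)^{-1/2}.
\]
For $\Gamma=\emptyset$ this gives $c=2^{-O(m^2)}$.

For a given communication sequence, the control parts do not depend on the inputs. Each data vector is therefore a fixed formal combination $\sum_j\alpha_js_j(0)$ with $\alpha_j\in\Lambda$. Call a node or a signal \emph{$a$-blind} if all of its data vectors have $\alpha_a\in\mathfrak m$. An $a$-blind node sends only $a$-blind signals, and it stays $a$-blind when it receives one. Initially every node other than $a$ is $a$-blind.

All signals below have zero delay and occur one after another. A \emph{team} is an ordered list $(r_1,\dots,r_R,o)$ of $R+1$ distinct nodes. We call $o$ its \emph{exit}.

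\begin{lem}\label{lem:drop}(Forced Cancellation)
Fix the current knowledge sets. Let $X$ be a set of $\rho$ nodes, and let $\Omega$ be a team disjoint from $X$. Suppose that, for every $a\in X$, all nodes of $\Omega$ and of $X\setminus\{a\}$ are $a$-blind. Then there are a node $a\in X$ and a finite sequence of signals, with senders in $X\cup\Omega$ and receivers in $\Omega$, such that
\begin{itemize}
\item the sequence contains a communication path from $a$ to the exit, and
\item the signal that the exit sends after this sequence is $a$-blind.
\end{itemize}
\end{lem}
\begin{IEEEproof}
For sets $E_1,\dots,E_R\subseteq X$, consider the following sequence. Each $r_v$ receives one signal from every node of $E_v$, in increasing order. Then the exit receives one signal from each of $r_1,\dots,r_R$, in order.

Pad all signals with zero vectors to width $m$. For $a\in X$, let $\phi_v(a)\in\F^m$ list the coefficients of $s_a(0)$ in the signal of $r_v$, reduced modulo $\mathfrak m$. The function $\phi_v$ depends only on $E_v$, and it vanishes outside $E_v$. The exit is initially $a$-blind for all $a\in X$. Hence the corresponding list for its signal is
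\begin{equation}\label{eq:exit}
\sum_{v=1}^RY_v\,\phi_v(a),
\end{equation}
where the $Y_v$ are $m\times m$ matrices over $\F$. These matrices may depend on all of $E_1,\dots,E_R$, but not on $a$.

For non-empty $I\subseteq\{1,\dots,R\}$ and $\gamma=(\gamma_v)_{v\in I}\in(\F^m)^I$, define
\[
Z(I,\gamma)=\{a\in X:\ a\in E_v\text{ and }\phi_v(a)=\gamma_v\text{ for all }v\in I\}.
\]
We claim that the sets $E_v$ can be chosen so that
\begin{itemize}
\item[(a)] $|E_1\cap\dots\cap E_R|\ge\theta M^R$, and
\item[(b)] every $Z(I,\gamma)$ with at least $\theta$ elements has an element outside $\bigcup_{v\notin I}E_v$.
\end{itemize}
Choose the $E_v$ independently and uniformly among the subsets of $X$. The size of their intersection is binomial with mean $2\theta M^R$. By Chebyshev's inequality, (a) fails with probability at most $2/(\theta M^R)<1/4$.

The set $Z(I,\gamma)$ is determined by the $E_v$ with $v\in I$. Given these, each of its elements avoids all the other $E_v$ independently, with probability at least $2^{-R}$. There are fewer than $(M+1)^R$ pairs $(I,\gamma)$. So (b) fails with probability at most
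\[
(M+1)^R\exp(-\theta2^{-R})=\big((M+1)e^{-M}\big)^R\le(3e^{-2})^2<1/4 .
\]
This proves the claim.

Fix such sets, and with them the matrices $Y_v$. By (a) and the pigeonhole principle, some $\gamma\in(\F^m)^R$ has $|Z(\{1,\dots,R\},\gamma)|\ge\theta$. By the choice of $R$, some non-empty $I$ has $\sum_{v\in I}Y_v\gamma_v=0$. The set $Z(I,\gamma|_I)$ contains $Z(\{1,\dots,R\},\gamma)$, so by (b) it has an element $a$ that lies in no $E_v$ with $v\notin I$.

For this $a$, the sum \eqref{eq:exit} equals $\sum_{v\in I}Y_v\gamma_v=0$. Moreover, $a\to r_v\to o$ is a communication path for any $v\in I$.
\end{IEEEproof}

We call the node $a$ of Lemma~\ref{lem:drop} the \emph{victim} of $(\Omega,X)$, fixing one choice if there are several. The next lemma holds for an arbitrary assignment of victims.

\begin{lem}\label{lem:decoy}(Small Set of Decoys)
Let $U\subseteq\V$, and let at least $|U|$ teams be given. Suppose that a victim in $X$ is specified for every given team $\Omega$ and every $\rho$-element set $X\subseteq U$. Then there is a set $D\subseteq U$ with $|D|\le\rho^2\ln n$ such that the nodes $a\in U\setminus D$ can be assigned distinct teams $\Omega_a$, and $\rho$-element sets $X_a\subseteq D\cup\{a\}$, with $a$ the victim of $(\Omega_a,X_a)$.
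\end{lem}
\begin{IEEEproof}
Start with $U'=U$ and $D=\emptyset$. While $|U'|\ge\rho$, perform the following pass.

Put $N=|U'|-\rho+1$, and select $N$ unassigned teams. This is possible because at most $|U|-|U'|$ teams have been assigned. For a $(\rho-1)$-element set $W\subseteq U'$, form the bipartite graph between $U'\setminus W$ and the selected teams in which $a$ is adjacent to $\Omega$ when $a$ is the victim of $(\Omega,W\cup\{a\})$.

Choose $W$ uniformly, and then $a\in U'\setminus W$ uniformly. Given $W\cup\{a\}$, the node $a$ is uniform in this set, so it is the victim for a fixed team with probability $1/\rho$. Hence some $W$ yields at least $N^2/\rho$ edges. All degrees are at most $N$, so by K\H{o}nig's theorem the graph has a matching of size at least $N/\rho$.

Give each matched node $a$ its matched team and the set $X_a=W\cup\{a\}$. Add $W$ to $D$, and remove $W$ and the matched nodes from $U'$. This ends the pass.

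A pass multiplies $|U'|$ by at most $1-1/\rho$. If $J\ge1$ passes occur, then $\rho\le ne^{-(J-1)/\rho}$, so
\[
J+1\le\rho\ln n-\rho\ln\rho+2\le\rho\ln n .
\]
The bound $J+1\le\rho\ln n$ also holds if $J=0$. At the end, add the fewer than $\rho$ remaining nodes of $U'$ to $D$. Then $|D|\le(J+1)\rho\le\rho^2\ln n$.
\end{IEEEproof}

Say that $U\subseteq\V\setminus\{n\}$ is \emph{$\tau$-confined} if there are pairwise disjoint sets $T_a\subseteq\V\setminus\{n\}$, for $a\in U$, such that $a\in T_a$, $|T_a|\le\tau$, and every node outside $T_a$ is $a$-blind.

\begin{lem}\label{lem:window}(Construction of One Window)
Suppose that $U$ is $\tau$-confined and $n\ge1+|U|(\tau+R+1)$. Then there is a window after which a subset of $U$ with at least $|U|-\rho^2\ln n$ elements is $(\tau+R+1)$-confined.
\end{lem}
\begin{IEEEproof}
Call a node \emph{spare} if it differs from $n$ and lies in no $T_a$. Node $n$ and the spare nodes are $a$-blind for all $a\in U$. The window has three steps.

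\emph{Step 1.} Every spare node sends to $n$. For each $a\in U$, every node of $T_a\setminus\{a\}$ sends to $a$. The sets $T_a$ still confine $U$.

\emph{Step 2.} There are at least $|U|(R+1)$ spare nodes. Form $|U|$ disjoint teams from them. With the knowledge sets reached after Step 1, Lemma~\ref{lem:drop} applies to each team and each $\rho$-element subset of $U$, and so defines the victims. Take $D$, $\Omega_a$ and $X_a$ from Lemma~\ref{lem:decoy}.

For each $a\in U\setminus D$, run the sequence of Lemma~\ref{lem:drop} for $(\Omega_a,X_a)$, and then let the exit of $\Omega_a$ send to $n$. The teams are disjoint, the nodes of $U$ receive nothing in this step, and sending does not change a knowledge set. So these sequences do not affect one another. Finally, every node of $D$ sends to $n$.

\emph{Step 3.} Node $n$ sends to every other node.

Every other node has a communication path to $n$ within Steps 1 and 2. The three steps therefore form a window.

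Fix $a\in U\setminus D$. A team $\Omega_b$ with $b\ne a$ receives in Step 2 only from its own members and from $D\cup\{b\}$. All of these are $a$-blind, so the team stays $a$-blind. Node $n$ receives in Step 2 from such teams, from $D$, and from the exit of $\Omega_a$, whose signal is $a$-blind by Lemma~\ref{lem:drop}. Hence $n$ stays $a$-blind, and so are the signals of Step 3.

Thus every node outside $T_a\cup\Omega_a$ is $a$-blind after the window. These sets are pairwise disjoint and avoid $n$, so $U\setminus D$ is $(\tau+R+1)$-confined.
\end{IEEEproof}

\emph{Theorem~\ref{thm:lower}} (Fixed-Gain Necessary Conditions)
\begin{IEEEproof}
Put $k=\lceil K\rho^2\ln n\rceil+1$, so that $k\le2K\rho^2\ln n$. Since $K\le c\sqrt{n/\ln n}$,
\[
1+k\big(1+K(R+1)\big)\le3K^2(R+2)\rho^2\ln n\le n .
\]
At time $0$ the set $\{1,\dots,k\}$ is $1$-confined. By the displayed inequality, Lemma~\ref{lem:window} can be applied $K$ times, on disjoint time intervals. At least $k-K\rho^2\ln n\ge1$ nodes remain confined. Let $a$ be one of them.

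Node $n$ is $a$-blind, so the coefficient of $s_a(0)$ in $n\hat s_n$ lies in $\mathfrak m$ and differs from $1$. If $s_a(0)\ne0$ and all other inputs are zero, then $\hat s_n\ne\bar s(0)$.
\end{IEEEproof}

\subsection{Proof of the Single-Window Lower Bound}

\emph{Theorem~\ref{thm:one}} (S$\V$SC Necessary Cost)
\begin{IEEEproof}
Let $h=\lfloor(n-2)/2\rfloor$ and $P=\{1,\dots,2h-1\}$. The nodes $n-2$, $n-1$ and $n$ lie outside $P$. Give the nodes $j\in P$ independent uniform inputs $S_j$, and give all other nodes the input zero.

For sets $A,B$ with $A\cup B=P$, define the sequence $C(A,B)$ as follows.
\begin{itemize}
\item The nodes of $A$ send to $n-2$, and the nodes of $B$ send to $n-1$, in increasing order.
\item The nodes outside $P\cup\{n\}$ then send to $n$, in increasing order.
\item Node $n$ then sends to all other nodes.
\end{itemize}
This sequence is S$\V$SC. The signal $f_A$ of node $n-2$ depends only on $A$ and the inputs in $A$. The signal $f'_B$ of node $n-1$ depends only on $B$ and the inputs in $B$. Any other signal received by $n$ is constant. Since the estimate of node $n$ is correct, the pair $(f_A,f'_B)$ determines $\sum_{j\in P}S_j$.

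Apply this to $C(A,P\setminus A)$, with the inputs outside $A$ set to zero. It follows that $f_A$ alone determines $\sum_{j\in A}S_j$. In the same way, $f'_B$ determines $\sum_{j\in B}S_j$.

Now let $|A|=|B|=h$ and $A\cup B=P$, so that $A\cap B$ is a single node $j$. Then $(f_A,f'_B)$ determines
\[
S_j=\sum_{i\in A}S_i+\sum_{i\in B}S_i-\sum_{i\in P}S_i .
\]
Given $S_j$, the signals $f_A$ and $f'_B$ are independent. In terms of mutual information, measured in bits,
\[
d\beta=I(S_j;f_A,f'_B)\le I(S_j;f_A)+I(S_j;f'_B).
\]
Since the inputs are independent, $\sum_{i\in A}I(S_i;f_A)$ is at most the entropy of $f_A$, which is at most $L$. The same holds for $B$ and $f'_B$.

Average the displayed inequality over all such pairs $(A,B)$. Given $A$, the node $j$ is uniform in $A$, and given $B$, it is uniform in $B$. We obtain $d\beta\le2L/h$, and so $L\ge hd\beta/2\ge(n-3)d\beta/4$.
\end{IEEEproof}

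\end{document}
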